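\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\LDA}{\lambda_{\mathrm{DA}}}
\newcommand{\LRT}{\lambda_{\mathrm{RT}}}

\title{Distribution-Free Bounds on the Price of Aggregation\\ of Correlated Distributed Energy Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A profit-maximizing aggregator buys uncertain supply from owners of distributed energy resources at a uniform price, resells it as a price-taker in a wholesale market, and splits shortfall penalties proportionally. We ask what fraction of the cost savings from direct participation survives, assuming that the day-ahead margin is a fraction $a\in(0,1)$ of the shortfall price. For heterogeneous prosumers with concave utilities, any joint law of capacities and any pure equilibrium, the fraction is at least a product of two factors. One measures monopsony in a market without uncertainty. The other depends only on $a$ and a dependence parameter $\theta\in(0,1]$, such as the share of the largest correlated cluster. For linear utilities with a common slope, the first factor is one and we prove matching bounds. For fixed $a$, the worst ratio of direct to aggregated savings is then $1+\Theta\big(\theta\ln(e/\theta)/(1-\theta)\big)$, and the worst lost fraction is $(1+o(1))\,\theta\log_{1/a}(1/\theta)$ as $\theta\to0$. For $N$ such prosumers with independent, identically distributed capacities, the worst lost fraction is asymptotic to $\ln N/(\tau N)$, where $\tau>0$ solves $a(e^\tau-1)=\tau$.
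\end{abstract}

\section{Introduction}

Distributed energy resources (DERs) are usually too small to trade in wholesale electricity markets, and reach them through aggregators. An aggregator affects efficiency in two opposite ways. As the only buyer, she depresses the price paid to prosumers, who then offer too little. As the operator of a pool, she lets one prosumer's excess cover another's shortfall.

Alshehri, Ndrio, Bose and Ba\c{s}ar \cite{source} built a Stackelberg model that contains both effects. They introduced the \emph{Price of Aggregation} ({\sf PoAg}), which compares procurement costs with an aggregator to those under direct participation. For identical prosumers, they characterized equilibria under complete dependence and in the large-population limit under independence. With linear utilities and completely dependent, uniformly distributed capacities, their formulas show that the aggregator halves the savings. They left open the cases between the two extremes, in particular that of independent clusters of correlated prosumers.

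Later work has mainly changed the contract. Gao, Alshehri and Birge \cite{gao} restore efficiency for known capacities through personalized two-part prices. Chen et al.\ \cite{chen} use nonlinear, nonuniform payments. Another line of work studies how a pool should divide its imbalance costs \cite{lin,khazaei,eriksen}. For a single newsvendor, Perakis and Roels \cite{perakis} bound the loss from a linear price under a regularity condition on the distribution. It is also classical that pooling lowers newsvendor costs \cite{eppen}, and that averaging over many goods helps a monopolist extract surplus \cite{armstrong}. We know of no earlier bound for the uniform-price model of \cite{source} that holds over all capacity distributions. A law of large numbers does not give one, because the fluctuations in a prosumer's supply can be arbitrarily large compared with the savings he provides.

In this paper, we give such a bound, for day-ahead margins that are positive and below the shortfall price. Sections \ref{sec:game} and \ref{sec:poag} set out the model, with heterogeneous prosumers and arbitrary dependence. Section \ref{sec:main} summarizes the dependence by a number $\theta$ and bounds the loss in terms of $\theta$, the margin and a riskless monopsony factor (Theorem \ref{thm:main}). For linear utilities with a common slope and a fixed margin, we find the order of the worst case for every $\theta$, and its leading constant as $\theta\to0$ (Theorem \ref{thm:sharp}). The ratio of direct to aggregated savings is then bounded over all distributions exactly when $\theta<1$. Theorem \ref{thm:iid} gives the leading constant for independent, identically distributed (iid) capacities. Section \ref{sec:examples} contains examples, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

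\section{The Game among Heterogeneous Prosumers and the Aggregator}\label{sec:game}

We use the model of \cite{source} without its symmetry and smoothness assumptions. Prosumer $i\in\{1,\dots,N\}$ has a random capacity $C_i\in[0,\bar C_i]$ with distribution function $F_i$. The joint law is arbitrary and commonly known. Aggregator $\Acal$ posts a price $\rho\ge0$. Before capacities are revealed, each prosumer offers $x_i\in[0,\bar C_i]$. Write $X=\sum_i x_i$ and $S=\sum_i C_i$.

The aggregator sells $X$ at the day-ahead price $\LDA$ and buys back $(X-S)^+$ at a constant price $\LRT>0$. She charges prosumer $i$ the penalty
\begin{equation}\label{eq:rule}
\phi_i=\LRT\,(X-S)^+\,\frac{(x_i-C_i)^+}{\sum_j(x_j-C_j)^+},
\end{equation}
with $0/0=0$. This rule is \emph{budget balanced}, meaning that $\sum_i\phi_i=\LRT(X-S)^+$. It also satisfies \emph{no exploitation}, meaning that $\phi_i=0$ whenever $x_i\le C_i$.

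Prosumer $i$ has a nominal demand $d_i^0>\bar C_i$ and a concave, strictly increasing utility $u_i$. Up to a constant, his payoff is
\[
\rho x_i-v_i(x_i)-\E[\phi_i],\qquad
v_i(x):=\E\big[u_i(d_i^0+C_i)-u_i(d_i^0+C_i-x)\big].
\]
The opportunity cost $v_i$ is convex, and $v_i(0)=0$. Let $\gamma:=\min_i v_i'(0+)>0$. Nothing is offered at prices below $\gamma$. By the \emph{linear case} we mean that $u_i(z)=\gamma z$ for every $i$, as in the examples of \cite{source}.

\begin{assumption}[Margin]\label{as:margin}
The normalized margin $a:=(\LDA-\gamma)/\LRT$ lies in $(0,1)$.
\end{assumption}

This holds whenever $\gamma<\LDA\le\LRT$. For $a\le0$, DER supply has no value in the market. For $a>1$, it can pay to sell energy that is certain not to be delivered.

The prosumers' game may have several equilibria. Fix \emph{any} selection of a pure Nash equilibrium for each $\rho$, and let $X^*(\rho)$ be its total offer. At a wholesale price $\lambda$, the aggregator's optimal profit is
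\[
\Pi(\lambda):=\sup_{\rho\ge0}\,(\lambda-\rho)X^*(\rho)\ \ge 0 .
\]

We also need the supply that would be offered without penalties. For a normalized markup $m\in(0,a]$, let $x_i^0(m)$ be the largest maximizer of $(\LDA-\LRT m)x-v_i(x)$ on $[0,\bar C_i]$. The \emph{riskless supply} $Y(m):=\sum_i x_i^0(m)$ is nonincreasing and left-continuous. In the linear case, it equals $\sum_i\bar C_i$ throughout $(0,a]$.

\begin{proposition}[Existence and a Profit Floor]\label{prop:floor}
A pure Nash equilibrium exists for each $\rho\ge0$. Under Assumption \ref{as:margin}, for every equilibrium selection, $m\in(0,a]$ and $t\ge0$,
\begin{equation}\label{eq:floor}
\Pi(\LDA)\ \ge\ \LRT\,\big(m-\Prob(S<t)\big)\,\min\{Y(m),t\}.
\end{equation}
\end{proposition}

This inequality lets us bound the loss without computing an equilibrium.

\section{Price of Aggregation and Cost Savings}\label{sec:poag}

Under direct participation, each prosumer receives the wholesale price and pays for his own shortfall. Together, the prosumers earn
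\[
V(\lambda):=\sum_i\ \max_{0\le x\le\bar C_i}\big\{\lambda x-v_i(x)-\LRT\,\E(x-C_i)^+\big\}.
\]
Both $\Pi$ and $V$ are finite convex functions, and the quantities supplied at price $\lambda$ are their subgradients. The integrals of the inverse supply offers used in \cite{source} are therefore the convex conjugates $\Pi^*$ and $V^*$.

Let $D$ be the inelastic demand. Let $c(Q)$ be the least cost of producing $Q$ from conventional generators, where $c$ is convex and $c(D)<\infty$. The procurement costs with the aggregator and with direct participation are
\[
\Ccal_\Acal^*=\min_{Q+q=D}\{c(Q)+\Pi^*(q)\},\qquad
\Ccal_\Pcal^*=\min_{Q+q=D}\{c(Q)+V^*(q)\}.
\]
From now on, $\LDA$ is an optimal Lagrange multiplier of the first problem. The \emph{savings} from DERs are $\Delta_\Acal:=c(D)-\Ccal_\Acal^*$ and $\Delta_\Pcal:=c(D)-\Ccal_\Pcal^*$. When $\Ccal_\Pcal^*>0$, the metric of \cite{source} is
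\[
\text{\sf PoAg}=\frac{\Ccal_\Acal^*}{\Ccal_\Pcal^*}=1+\frac{\Delta_\Pcal-\Delta_\Acal}{\Ccal_\Pcal^*}.
\]
It is close to one whenever DERs are a small part of the market, however the aggregator behaves. We therefore study $\Delta_\Acal/\Delta_\Pcal$. Any bound $\Delta_\Acal\ge k\Delta_\Pcal$ gives $\text{\sf PoAg}\le1+(1-k)\Delta_\Pcal/\Ccal_\Pcal^*$.

With one generator of constant marginal cost and $D>\sum_i\bar C_i$, we have $\Delta_\Acal=\Pi(\LDA)$ and $\Delta_\Pcal=V(\LDA)$. Below, $\Pi$ and $V$ without an argument denote the values at $\LDA$.

\section{Studying the Loss between Independence and Complete Dependence}\label{sec:main}

For $m\in(0,1)$, define the \emph{firm capacity} of prosumer $i$ by
\begin{equation}\label{eq:firm}
w_i(m):=\frac1m\int_0^mF_i^{-1}(u)\,du=\frac1m\max_{x\ge0}\big\{mx-\E(x-C_i)^+\big\}.
\end{equation}
Here $F_i^{-1}$ is the lower quantile function, and the maximum is attained at $F_i^{-1}(m)$. This is the conditional value-at-risk of the lower tail \cite{rockafellar}. The total $w(m):=\sum_iw_i(m)$ is continuous and nondecreasing. Set $w(0):=w(0+)=\sum_i\operatorname{ess\,inf}C_i$.

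Let $\alpha$ be the largest $m\in(0,a]$ with $Y(m)\ge w(m)$, or zero if there is none. The \emph{share} of prosumer $i$ is $s_i:=w_i(\alpha)/w(\alpha)$. In the degenerate cases $\alpha=0$ and $w(\alpha)=0$, put $s_i=1/N$. If the capacities have a common marginal law, then $s_i=1/N$. In the linear case, $\alpha=a$ and $V=\LRT\,a\,w(a)$, so $s_i$ is prosumer $i$'s share of $V$.

\begin{definition}
The pool has \emph{exposure at most} $\theta\in(0,1]$ if
\begin{equation}\label{eq:exposure}
\E\prod_i f_i(C_i)^{s_i/\theta}\ \le\ \prod_i\big(\E f_i(C_i)\big)^{s_i/\theta}
\end{equation}
for all nonincreasing functions $f_i:[0,\infty)\to(0,1]$.
\end{definition}

Condition \eqref{eq:exposure} is an inequality of Brascamp--Lieb type. Such inequalities are dual to subadditivity of entropy \cite{carlen} and are closely related to entropic independence \cite{anari}. Known results bound the exposure in standard models of renewable supply.

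\begin{proposition}[Bounds on Exposure]\label{prop:exposure}
\leavevmode
\begin{enumerate}
\item[(a)] Every pool has exposure at most $1$. Exposure at most $\theta$ implies exposure at most $\theta'$ for all $\theta'\in[\theta,1]$.
\item[(b)] Suppose that each $C_i$ is a function of some of the independent random sources $Z_1,\dots,Z_n$. If the prosumers who depend on any one source have total share at most $\theta$, then the exposure is at most $\theta$.
\item[(c)] Suppose that $C_i=g_i(G_i)$, where $\bm G$ is a Gaussian vector with standard marginals and correlation matrix $R$. Then the exposure is at most the largest eigenvalue of $\big(\sqrt{s_is_j}\,R_{ij}\big)_{i,j}$.
\end{enumerate}
\end{proposition}

For independent clusters with arbitrary dependence inside each, one may thus take $\theta$ to be the share of the largest cluster. For a Gaussian copula, one may take the weighted fraction of variance carried by the first principal component.

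Our bound has two factors:
\[
\omega:=\inf_{z>0}\ \frac{\sup_{0<m\le a}\,m\min\{Y(m),z\}}{\int_0^a\min\{Y(m),z\}\,dm},
\qquad
\eta(\theta,a):=\max_{1\le y\le1/\theta}\,(1-a^{y-1})(1-\theta y).
\]
The factor $\omega\le1$ is the fraction of surplus that a monopsonist extracts from the riskless supply curve, under the least favorable cap $z$. In the linear case, $\omega=1$. If $Y$ is concave, the choice $m=a/2$ shows that $\omega\ge1/2$. This covers identical prosumers with convex marginal utility, such as logarithmic utility, because $v_i'$ is then convex. Some factor of this kind is unavoidable, since a monopsonist can cause losses even when capacities are certain.

\begin{theorem}[Distribution-Free Guarantee]\label{thm:main}
Suppose that Assumption \ref{as:margin} holds and the pool has exposure at most $\theta$. Then, for every equilibrium selection,
\[
\Pi\ \ge\ \omega\,\eta(\theta,a)\,V
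\qquad\text{and}\qquad
\Delta_\Acal\ \ge\ \omega\,\eta(\theta,a)\,\Delta_\Pcal .
\]
\end{theorem}

The factor $\eta$ is positive for every $\theta<1$ and tends to one as $\theta\to0$. It involves neither $N$ nor any moment or regularity property of the capacities. In the linear case, the aggregator approaches the guarantee with a price just above $\gamma+\LRT a^y$, for the maximizing $y$. The bound on $\Pi$ also applies to the total surplus of the aggregator and the prosumers, because equilibrium payoffs are nonnegative.

The proof rests on the inequality
\begin{equation}\label{eq:key}
\E\big[m^{\,C_i/w_i(m)}\big]\le m ,
\end{equation}
which holds for every distribution with $w_i(m)>0$. It controls the lower tail on the scale of a prosumer's firm capacity, however large his offer or his variance may be.

Next, we show that $\theta$ determines the worst case. Let $L(\theta,a)$ be the supremum of $1-\Pi/V$ over all linear instances with margin $a$, exposure at most $\theta$ and $V>0$, and over all equilibrium selections. By Step 4 in the proof of Theorem \ref{thm:main} and the single-generator market of Section \ref{sec:poag}, it is also the supremum of $1-\Delta_\Acal/\Delta_\Pcal$.

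\begin{theorem}[Worst Case for Linear Utilities]\label{thm:sharp}
Let $a\in(0,1)$ and $\theta\in(0,1]$. Put $\ell=\ln(1/a)$ and $M=\ln\frac{1-a}{a\theta}$.
\begin{enumerate}
\item[(a)] There is a universal constant $c_0>0$ such that
\[
c_0(1-a)(1-\theta)\ \le\ 1-L(\theta,a)\ \le\ 1-\theta .
\]
\item[(b)] If $M\ge9$, then
\[
\frac{\theta}{\ell}\,(M-3\ln M)\ \le\ L(\theta,a)\ \le\ \frac{\theta}{\ell}\,(M+3\ln M).
\]
\item[(c)] The lower bounds on $L$ in (a) and (b) also hold for the pure equilibria of any other penalty rule that satisfies budget balance and no exploitation.
\end{enumerate}
\end{theorem}

Fix $a$. Using (b) for small $\theta$ and (a) for the remaining values, we obtain
\[
\sup\frac{\Delta_\Pcal}{\Delta_\Acal}=\frac1{1-L(\theta,a)}=1+\Theta\!\left(\frac{\theta\ln(e/\theta)}{1-\theta}\right),\qquad 0<\theta<1,
\]
with constants that depend only on $a$. At $\theta=1$, the supremum is infinite. Part (b) is asymptotically exact as $M\to\infty$, whether this comes from small exposure or from a small margin. By (c), no redesign of the penalty rule that keeps the two axioms can improve its leading term.

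The instances that force these losses are heterogeneous. For iid capacities, which have exposure at most $1/N$, the logarithm remains but the constant changes.

\begin{theorem}[Identical Independent Prosumers]\label{thm:iid}
Fix $a\in(0,1)$, and let $\tau$ be the positive root of $a(e^\tau-1)=\tau$. Let $L_N(a)$ be the supremum of $1-\Pi/V$ over linear instances with margin $a$, $V>0$ and $N$ identical prosumers with iid capacities, and over all equilibrium selections. Then
\[
L_N(a)=(1+o(1))\,\frac{\ln N}{\tau N}\qquad\text{as }N\to\infty .
\]
The same holds if one allows only smooth, fully supported distributions and symmetric equilibria.
\end{theorem}

This has a reading in the style of Bulow and Klemperer \cite{bulow}. In the setting of the theorem and at a fixed wholesale price, an aggregator with $N+(1+o(1))\tau^{-1}\ln N$ prosumers saves the market at least as much as $N$ direct participants, whatever the distribution. No constant smaller than $\tau^{-1}$ suffices.

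\section{Illustrative Examples}\label{sec:examples}

We take the linear case with the prices used in \cite{source}: $\gamma=2.5$, $\LRT=4$ and one generator of marginal cost $3.25$. Then $a=3/16$. Demand exceeds the installed DER capacity.

\subsection{Clusters and a Common Weather Factor}

Theorem \ref{thm:main} gives the following guarantees, rounded down.
\begin{center}
\begin{tabular}{l|ccccc}
exposure at most $\theta$ & $0.5$ & $0.2$ & $0.1$ & $0.05$ & $0.01$\\
choice of $y$ & $1.4$ & $2$ & $2.5$ & $3$ & $4$\\ \hline
lower bound on $\Delta_\Acal/\Delta_\Pcal$ & $0.14$ & $0.48$ & $0.68$ & $0.82$ & $0.95$
\end{tabular}
\end{center}
Twenty independent clusters with equal shares retain at least $82\%$ of the savings. This holds for any number of prosumers in each cluster and any joint law inside it.

The theorem also covers a weather factor that affects everyone. With equal shares and a Gaussian copula of common correlation $\varrho\ge0$, one may take $\theta=\varrho+(1-\varrho)/N$. For $N\ge2$, every $\varrho<1$ thus gives a positive guarantee that is uniform over the marginal distributions.

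\subsection{The Price of Aggregation Can Be Below One}

Let two prosumers have independent capacities, each uniform on $[0,1]$. Then $V=\LRT a^2$, and $\Prob(S<t)=t^2/2$ for $t\le1$. Taking $m=a$ and $t=\sqrt{2a/3}$ in \eqref{eq:floor} gives
\[
\frac{\Delta_\Acal}{\Delta_\Pcal}\ \ge\ \frac{(2/3)^{3/2}}{\sqrt a}\ >\ 1.25 .
\]
With the same marginals and complete dependence, the ratio is $1/2$ by \cite[Proposition 2]{source}. Hence the inequality $\text{\sf PoAg}\ge1$ stated in \cite{source} does not hold in general. The benefit of pooling two prosumers can already outweigh the aggregator's markup.

\section{Conclusions and Future Directions}\label{sec:conclusion}

Under Assumption \ref{as:margin}, uncertainty lowers the riskless guarantee $\omega$ by at most the factor $\eta(\theta,a)$. With linear utilities of a common slope, this bound has the correct leading term for small exposure. In this model, a regulator can therefore limit the loss due to uncertain supply by letting a pool span weakly dependent resources. The uniform price and the proportional penalties can stay as they are.

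Our benchmark is direct participation, as in \cite{source}. We do not bound the loss against a planner who also pools the capacities. Our matching bounds concern linear utilities only, and we do not know whether the product $\omega\eta$ is sharp for other utilities. Private forecasts, real-time prices correlated with supply, and price-making aggregators remain open.

\section{Appendix}

We choose the unit of money so that $\LRT=1$. In the linear case, we write $r=\rho-\gamma$. Prosumer $i$ then earns $rx_i-\E\phi_i$, and the aggregator earns $(a-r)X$.

\subsection{Proof of Proposition \ref{prop:floor}}

Fix the capacities and the other prosumers' offers. The penalty $\phi_i$ vanishes unless $x_i>C_i$ and $X>S$. In that region, put
\[
d=x_i-C_i,\qquad d_-=\sum_{j\ne i}(x_j-C_j)^+,\qquad U=\sum_{j\ne i}(C_j-x_j)^+ .
\]
Then $X-S=d+d_--U$ and $\phi_i=d-Ud/(d+d_-)$. Differentiating, as in \cite{source}, gives
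\begin{equation}\label{eq:slope}
\frac{\partial\phi_i}{\partial x_i}=1-\frac{Ud_-}{(d+d_-)^2}\ \in\ \left[\frac{X-S}{X-S+U},\,1\right].
\end{equation}
This slope is nondecreasing in $d$. The function $\phi_i$ is jointly continuous in the offers; where the denominator in \eqref{eq:rule} vanishes, this follows from $0\le\phi_i\le(x_i-C_i)^+$. Hence $\phi_i$ is convex, nondecreasing and $1$-Lipschitz in $x_i$. Payoffs are therefore continuous, and each is concave in the player's own offer, which ranges over a compact interval. Such a game has a pure equilibrium \cite{rosen}.

Inequality \eqref{eq:floor} is trivial if $\Prob(S<t)\ge m$. Otherwise, choose $r'$ with $\Prob(S<t)<r'<m$, and post $\rho=\LDA-m+r'$. Suppose that an equilibrium has $X<\min\{Y(m),t\}$. Then some $i$ has $x_i<x_i^0(m)$. Let him raise his offer by $\varepsilon>0$, where $x_i+\varepsilon\le x_i^0(m)$ and $X+\varepsilon\le t$.

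By concavity, $(\LDA-m)x_i-v_i(x_i)$ does not decrease. The remaining payment $r'x_i$ rises by $r'\varepsilon$. His penalty stays zero when $S\ge t$, and otherwise rises by at most $\varepsilon$. He gains at least $\varepsilon(r'-\Prob(S<t))>0$, a contradiction. Thus $\Pi\ge(m-r')\min\{Y(m),t\}$. Now let $r'$ decrease to $\Prob(S<t)$. \qed

\subsection{Proof of Proposition \ref{prop:exposure}}

Factors with $s_i=0$ or with constant $C_i$ are equal on the two sides of \eqref{eq:exposure} and can be removed. Part (a) follows from the inequalities of H\"older and Jensen.

Finner's inequality \cite{finner} states the following. Let $h_i\ge0$ be a function of the independent variables $(Z_j)_{j\in A_i}$, and let $t_i>0$ satisfy $\sum_{i:\,j\in A_i}t_i\le1$ for every $j$. Then $\E\prod_ih_i^{t_i}\le\prod_i(\E h_i)^{t_i}$. Taking $t_i=s_i/\theta$ proves (b).

By \cite[Theorem 1(i)]{cdp}, the same inequality holds for nonnegative functions $h_i$ of $G_i$ whenever $R\preceq\operatorname{diag}(1/t_i)$. For $t_i=s_i/\theta$, this condition reads $(\sqrt{s_is_j}R_{ij})\preceq\theta I$. This proves (c). \qed

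\subsection{Proof of Theorem \ref{thm:main}}

We first prove \eqref{eq:key}. We then compare $V$ and $\Pi$ with one riskless market, and finally pass to procurement costs.

\emph{Step 1: A moment bound.} Let a capacity $C$ have firm capacity $1$ at level $m\in(0,1)$. Let $q\ge1$ be its lower $m$-quantile, and put $p=m(1-1/q)$. By \eqref{eq:firm}, $\E(q-C)^+=m(q-1)=pq$. A convex nonincreasing function $f$ satisfies
\[
f(x)\le f(q)+\big(f(0)-f(q)\big)\frac{(q-x)^+}{q},\qquad x\ge0 .
\]
Hence, for all $t\ge0$,
\begin{equation}\label{eq:h}
\E\,e^{t(1-C)}\ \le\ h(t,q):=p\,e^{t}+(1-p)\,e^{t(1-q)} .
\end{equation}
Moreover, $q(1-p)=1+(1-m)(q-1)\le e^{(1-m)(q-1)}\le m^{1-q}$. It follows that
\begin{equation}\label{eq:h1}
h\big(\ln(1/m),q\big)=1-\frac1q+(1-p)m^{q-1}\le1 .
\end{equation}
After rescaling, \eqref{eq:h} and \eqref{eq:h1} give \eqref{eq:key}.

\emph{Step 2: An upper bound on $V$.} Put $z=w(\alpha)$. On $(0,\alpha]$, we have $Y\ge z$. For $\alpha<m'\le m\le a$, we have $Y(m)\le Y(m')<w(m')$. Letting $m'\downarrow\alpha$ shows that $Y\le z$ on $(\alpha,a]$. Splitting each prosumer's objective into two parts gives
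\begin{align}
V&\le\sum_i\max_x\{(\LDA-\alpha)x-v_i(x)\}+\sum_i\max_x\{\alpha x-\E(x-C_i)^+\}\nonumber\\
&=\int_\alpha^aY(m)\,dm+\alpha z=\int_0^a\min\{Y(m),z\}\,dm. \label{eq:V}
\end{align}
Here we used that $\max_x\{(\LDA-m)x-v_i(x)\}$ is convex in $m$, vanishes at $m=a$, and has derivative $-x_i^0(m)$ almost everywhere. If $z=0$, then $V=0$ and the first claim holds. Assume now that $z>0$.

\emph{Step 3: A lower bound on $\Pi$.} We claim that, for $1\le y\le1/\theta$,
\begin{equation}\label{eq:tail}
\Prob\big(S<(1-\theta y)z\big)\le\alpha^y .
\end{equation}
If $\alpha=0$, this holds because $S\ge z$ almost surely. If $\alpha>0$, apply \eqref{eq:exposure} with $f_i(x)=\alpha^{x/w_i(\alpha)}$ for each $i$ with $s_i>0$. Since the remaining capacities are nonnegative, \eqref{eq:key} gives
\[
\E\,\alpha^{S/(\theta z)}\le\prod_{i:\,s_i>0}\Big(\E\,\alpha^{C_i/w_i(\alpha)}\Big)^{s_i/\theta}\le\alpha^{1/\theta}.
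\]
On the event in \eqref{eq:tail}, we have $\alpha^{S/(\theta z)}\ge\alpha^{1/\theta-y}$. Markov's inequality proves the claim. (Related tail bounds for bounded functions of overlapping independent sources appear in \cite{gavinsky}.)

For positive $m\in[\alpha,a]$, we have $\alpha^y\le m\,a^{y-1}$. Taking $t=(1-\theta y)z$ in \eqref{eq:floor} therefore yields
\[
\Pi\ge(1-a^{y-1})(1-\theta y)\,m\min\{Y(m),z\}.
\]
This bound extends to $m<\alpha$, because $m\min\{Y(m),z\}=mz$ is increasing on $(0,\alpha]$. Optimize over $m$ and $y$. The definition of $\omega$ and \eqref{eq:V} give $\Pi\ge\omega\eta V$.

\emph{Step 4: Procurement costs.} Suppose that $\Pi\ge kV$ for some $k\in[0,1]$. Let
\[
g=\inf_Q\{c(Q)+\LDA(D-Q)\}\le c(D).
\]
Since $\LDA$ is an optimal multiplier for the first dispatch problem, $\Ccal_\Acal^*=g-\Pi$. Weak duality for the second problem gives $\Ccal_\Pcal^*\ge g-V$. Therefore
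\[
\Delta_\Acal=c(D)-g+\Pi\ \ge\ k\,\big(c(D)-g+V\big)\ \ge\ k\,\Delta_\Pcal .
\]
Taking $k=\omega\eta$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Steps 1 and 2 bound $L$ from above. Steps 3 and 4 bound it from below and use only budget balance and no exploitation, so they also prove (c).

\emph{Step 1: The guarantee in (a).} Scale energy so that $w(a)=1$. Then $V=a$ and $s_i=w_i(a)$. Put $\psi=\Pi/V$, and let $F_S^{-1}$ be the lower quantile function of $S$. Applying \eqref{eq:floor} with $m=a$ and $t=F_S^{-1}(u)$ gives
\begin{equation}\label{eq:quantile}
F_S^{-1}(u)\le\frac{a\psi}{a-u},\qquad 0<u<a .
\end{equation}
After enlarging the probability space, write $S=F_S^{-1}(Z)$ with $Z$ uniform on $(0,1)$. Since $F_i^{-1}(a)\ge s_i$, the prosumers with $s_i>0$ fall into the classes
\[
I_k=\{i:\ 2^{k-1}s_i\le F_i^{-1}(a)<2^ks_i\},\qquad k\ge1 .
\]
Let $\sigma_k=\sum_{i\in I_k}s_i$. We first show that these shares are small when $\psi$ is small. Consider the event $A=\{Z<a(1-2^{-k-1})\}$. For $i\in I_k$,
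\[
\E[C_i\mathbf 1_A]\ge\int_0^{\Prob(A)}F_i^{-1}(u)\,du\ge as_i-a2^{-k-1}F_i^{-1}(a)\ge\frac{as_i}2 .
\]
On the other hand, \eqref{eq:quantile} gives $\E[S\mathbf 1_A]\le a\psi(k+1)\ln2$. Hence $\sigma_k\le3k\psi$.

Next, let $T_k=\sum_{i\in I_k}s_i\mathbf 1\{C_i\ge F_i^{-1}(a)\}$. We have $T_k\le\sigma_k$ and $T_k\le2^{1-k}S$, so $T_k\le(2^{1-k}\sigma_kS)^{1/2}$. By \eqref{eq:quantile}, $\E[\sqrt S\mid Z<a]\le2\sqrt\psi$. Thus
\[
t_k:=\E[T_k\mid Z<a]\le5\sqrt k\,2^{-k/2}\,\psi .
\]

For $i\in I_k$, let $f_i(x)=1$ if $x<F_i^{-1}(a)$, and $f_i(x)=a2^{-k}$ otherwise. Then $\E f_i(C_i)\le a(1+2^{-k})$. So the logarithm of the right side of \eqref{eq:exposure} is at most
\[
\frac1\theta\Big(-\ell+\sum_k2^{-k}\sigma_k\Big).
\]
Restrict the left side of \eqref{eq:exposure} to $\{Z<a\}$ and apply Jensen's inequality. Its logarithm is at least
\[
-\ell-\frac1\theta\sum_k(\ell+k\ln2)\,t_k .
\]
Comparing the two expressions, we obtain
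\[
(1-\theta)\ell\le\sum_k\big(2^{-k}\sigma_k+(\ell+k)t_k\big)
\le(1+\ell)\,\psi\sum_{k\ge1}\big(3k2^{-k}+5k^{3/2}2^{-k/2}\big).
\]
The series converges, and $\ell/(1+\ell)\ge(1-a)/2$. Hence $\psi\ge c_0(1-a)(1-\theta)$ for a universal $c_0>0$.

\emph{Step 2: The guarantee in (b).} Note that $e^\ell-1=\theta e^M$. For $M\ge9$, this implies $\theta\le\ell\le M+1$. Take $y=1+\ell^{-1}\ln(\ell/\theta)\ge1$. If $y\le1/\theta$, Theorem \ref{thm:main} gives $L\le a^{y-1}+\theta y$. If $y>1/\theta$, the same bound holds because $L\le1$. Since $\ell/(1-a)\le1+\ell$,
\[
L\le\frac\theta\ell\Big(M+1+\ln\frac{\ell}{1-a}\Big)\le\frac\theta\ell\big(M+1+\ln(M+2)\big)\le\frac\theta\ell(M+3\ln M).
\]

\emph{Step 3: The bound $L\ge\theta$.} Both constructions include a \emph{sure} prosumer, whose installed and realized capacities equal a constant $B$. He depends on no random source and never pays a penalty. Every prosumer can earn zero by offering nothing, and the sure prosumer can earn $rB$. Summing payoffs shows that every equilibrium satisfies
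\begin{equation}\label{eq:participation}
rX-\E(X-S)^+\ \ge\ r^+B .
\end{equation}
In particular, $X=0$ when $r<0$. The profit is nonpositive when $r\ge a$, so only $r\in[0,a)$ matters.

Let $B=1-\theta$ and $0<\varepsilon<\theta$. Add one prosumer whose capacity has an equal-revenue law, familiar from monopoly pricing:
\[
F(x)=a(1-\varepsilon/x)\quad\text{for }\varepsilon\le x<H,\qquad F(H)=1 .
\]
His firm capacity at level $a$ is $\varepsilon(1+\ln(H/\varepsilon))$. Choose his installed capacity $H$ so that this equals $\theta$. Then $V=a$, and the exposure is at most $\theta$ by Proposition \ref{prop:exposure}(b).

If $r=0$, then \eqref{eq:participation} forces $X\le B+\varepsilon$. If $r>0$, the sure prosumer offers $B$, and the other maximizes $rx-\E(x-C)^+$. An offer $x>\varepsilon$ requires $r\ge a(1-\varepsilon/x)$, so $(a-r)x\le a\varepsilon$ in all cases. Hence $\Pi\le a(1-\theta+\varepsilon)$. Letting $\varepsilon\downarrow0$ completes the proof of (a).

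\emph{Step 4: The lower bound in (b).} Let $y_0=(M-3\ln M)/\ell$. We must show that $L\ge\theta y_0$. If $y_0\le1$, this follows from Step 3. Otherwise, take a rational $y=n/k\in[1,y_0]$ and put $K=1/\theta$. We have $(1-a)y\le\ell y\le M$. Since $M\ge9$,
\begin{equation}\label{eq:room}
a^{y-1}K\ \ge\ \frac{M^3}{1-a}\ >\ \frac{4M(1+2M)}{1-a}\ \ge\ 4y\big(1+2(1-a)y\big).
\end{equation}
In particular, $B:=K-y\ge K/2$.

Put $p=a(1-\frac1{2y})$. Bernoulli's inequality gives $p^y\ge a^y/2$. Arrange $n$ independent sources on a cycle, each failing with probability $p^{1/k}$. Add $n$ prosumers to the sure one. The $i$th has capacity zero if the $k$ consecutive sources starting at $i$ all fail, and capacity $2y/k$ otherwise. His firm capacity at level $a$ is
\[
\frac{a-p}{a}\cdot\frac{2y}{k}=\frac1k .
\]
Thus $w(a)=K$ and $V=aK$. Each source affects $k$ prosumers with total share $\theta$, so the exposure is at most $\theta$. Furthermore,
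\[
\Prob(S=B)=p^y,\qquad \E[S-B]=2y^2(1-p)\le y\big(1+2(1-a)y\big).
\]

Consider an equilibrium with $0\le r<a$. If $X\le B$, the profit is at most $aB$. If $X>B$, then \eqref{eq:participation} gives $r(X-B)\ge\E(X-S)^+$. The right side is at least $p^y(X-B)$, and it is also at least $X-B-\E[S-B]$. Hence $r\ge p^y$ and $(1-r)(X-B)\le\E[S-B]$. Using $a-r\le a(1-r)$ and \eqref{eq:room}, we get
\[
(a-r)X\le(a-p^y)B+a\,\E[S-B]\le aB-\frac{a^yK}4+ay\big(1+2(1-a)y\big)<aB .
\]
So $\Pi\le aB=(1-\theta y)V$. Letting $y\uparrow y_0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:iid}}

\emph{Step 1: Upper bound.} Scale so that $w_i(a)=1$. Then $V=aN$ and $Y(a)\ge N$. We use $q$, $p$ and $h$ from \eqref{eq:h} with $m=a$, and put $\ell=\ln(1/a)$. Fix $\varepsilon>0$.

Suppose first that $q\le1+\varepsilon$, and let $t=\tau/(1+\varepsilon)$. Here $\tau$ plays the role of the Lundberg exponent in ruin theory \cite{asmussen}. By convexity, $a(e^s-1)\le s$ for $s\in[0,\tau]$. Therefore
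\[
h(t,q)=e^{-t(q-1)}\big(1+p(e^{tq}-1)\big)\le e^{-t(q-1)}\big(1+t(q-1)\big)\le1 .
\]
Independence and Markov's inequality give $\Prob(S<N-t^{-1}\ln N)\le1/N$. For large $N$, \eqref{eq:floor} then yields
\[
1-\frac\Pi V\le\frac1{aN}+\frac{(1+\varepsilon)\ln N}{\tau N}.
\]

Suppose next that $q\ge1+\varepsilon$. The strict form of Jensen's inequality and \eqref{eq:h1} give $h(\ell/2,q)<h(\ell,q)^{1/2}\le1$. The function $h(\ell/2,q)$ is continuous in $q$ and tends to $\sqrt a$ as $q\to\infty$. Its supremum $h_*$ over $q\ge1+\varepsilon$ is thus less than one. Hence $\Prob(S<N)\le h_*^N$, and \eqref{eq:floor} gives $1-\Pi/V\le h_*^N/a$.

Both bounds are uniform over distributions. Since $\varepsilon$ is arbitrary, $\limsup_N NL_N(a)/\ln N\le1/\tau$.

\emph{Step 2: Lower bound.} The construction combines rare outages with more frequent, very small deficits. The small deficits cost almost nothing under direct participation. In the pool, they raise the marginal penalty whenever several outages coincide.

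Fix $\xi\in(0,1)$. Since $\tau=a(e^\tau-1)<a\tau e^\tau$, we have $e^\tau>1/a$. We can thus choose $\nu>0$ such that $\beta:=\nu e^\tau$ satisfies $\beta-\nu/a=\xi/\tau$. Then
\begin{equation}\label{eq:rate}
\beta\ln(\beta/\nu)-\beta+\nu=\tau(\beta-\nu/a)=\xi .
\end{equation}
Write $n=\ln N$ and take $N$ large. Let $\bar C_i=1$, and choose a law on $[0,1]$ with
\[
\Prob\Big(C\le\frac1N\Big)\ge\frac{\nu n}N,\qquad
\Prob\Big(C\le1-\frac{n^2}N\Big)\ge\frac1{n^2},\qquad
\E[1-C]\le\frac{\nu n+2}N .
\]
One such law has mass $\nu n/N$ at $0$, mass $n^{-2}$ at $1-n^2/N$, and the rest at $1$. It leaves slack $1/N$ in the last condition, so a smooth, fully supported law with these properties also exists. A direct participant can offer $1$, so $V\ge aN-\nu n-2$.

Consider any equilibrium with $X>N-\beta n$. Some prosumer $i$ has $x_i>1-\beta n/N$. Let $J=\lceil\beta n\rceil+2$. Let $A$ be the event that $C_i\le1-n^2/N$ and at least $J$ other capacities are at most $1/N$. By independence, Stirling's formula and \eqref{eq:rate},
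\[
\Prob(A)\ge\frac1{n^2}\binom{N-1}J\Big(\frac{\nu n}N\Big)^J\Big(1-\frac{\nu n}N\Big)^{N-1-J}=N^{-\xi+o(1)}.
\]
On $A$, we have $x_i>C_i$ and $S\le N-J+1$, so $X-S\ge1$. Also $U\le\sum_j(1-x_j)<\beta n$. By \eqref{eq:slope}, the slope of $\phi_i$ is at least $1/(1+\beta n)$ on $A$. Elsewhere, $\phi_i$ is nondecreasing in $x_i$. Prosumer $i$ does not gain from a small reduction of his offer, so
\[
r\ge\frac{\Prob(A)}{1+\beta n}\ge N^{-\xi+o(1)}.
\]
The profit is then at most $aN-N^{1-\xi+o(1)}$, which is below $a(N-\beta n)$ for large $N$.

An equilibrium with $X\le N-\beta n$ also yields at most $a(N-\beta n)$, because $X=0$ when $r<0$. Hence, for every equilibrium selection,
\[
1-\frac\Pi V\ \ge\ 1-\frac{a(N-\beta n)}{aN-\nu n-2}=\Big(\frac\xi\tau+o(1)\Big)\frac{\ln N}N .
\]
This includes the symmetric selection, which exists for smooth, fully supported laws by \cite[Theorem 1]{source}. Letting $\xi\uparrow1$ completes the proof. \qed

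\end{document}
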